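# What the Attribution Game Remembers: Recovering User Journeys from Coalition Values

Claude

*Autonomous unpublished manuscript*

Shapley-based attribution in online advertising begins by compressing user journeys into a cooperative game. The game records which ads a converting user saw, but neither their order nor their multiplicities. We ask how much this compression loses in the Markovian model of Singal, Besbes, Desir, Goyal and Iyengar, and find that it usually loses nothing. If three actions can convert at every state and transitions respond to advertising, the game determines the probability of every ordered converting path. For smaller action sets, we classify the generic behavior. In particular, the law of the set of visited states determines a generic chain up to self-loops and time reversal when there are at least five states, and fails to do so with two, three or four. Finally, we hide the $m$ states and keep only the game among channels. Ordered journeys remain generically identifiable once there are $2\log_2 m+\log_2\log_2 m+O(1)$ channels, which is optimal up to the additive constant.

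*Key words:* online advertising, attribution, Shapley value, Markov chain, identifiability

## 1. Introduction

An advertiser who wants to divide a conversion among ads has several rules to choose from. Last touch attribution (LTA) uses the order of the ads. Uniform attribution uses their counts. The Shapley value (SV) uses only the set of ads that appeared. Singal et al. (2019) place these rules in one Markovian model of the conversion funnel. They show that SV splits each conversion equally among the distinct state-action pairs on its path. They then enlarge the game with counterfactual players to define the counterfactual adjusted Shapley value (CASV).

Passing to the game therefore appears to discard order, repetition and counterfactuals. For arbitrary distributions over paths, it does. A Markov chain, however, has polynomially many parameters, while its game has exponentially many values. This leads to our question: *can two different Markovian populations of converting users generate the same cooperative game?*

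The answer tells us whether competing attribution rules use different information or only weigh the same information differently. It also tells us what a report discloses when it lists exposure sets without timestamps or counts.

### 1.1. Related literature

**Order and repetition in attribution.** Zhao et al. (2018) propose ordered Shapley values. Molina et al. (2020) add fictitious players to retain positions and repetitions. These works allow arbitrary path data, for which the original game does lose this information.

**Learning from unordered data.** Rabbat et al. (2008) give an EM algorithm for fitting a Markov chain to shuffled simple paths. Huang and Schneider (2013) learn hidden Markov models from non-sequential snapshots. The closest identifiability result we know is due to Pemmasani (2026), who shows that the law of the occupation vector determines a finite Markov chain up to certain reversals. That problem is tied to recovering a matrix from its principal minors (Loewy 1986, Chatterjee et al. 2024). An occupation vector says how long each state was occupied. Our data say only whether it was visited, so they consist of finitely many numbers and do not directly supply the principal minors.

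**Techniques.** Our passage from local to global uniqueness is inspired by the role of redundancy in rigidity theory (Hendrickson 1992, Tanigawa 2015). The removal of time reversal by additional actions resembles the removal of a two-fold ambiguity in multi-view geometry (Hartley and Schaffalitzky 2009). Allman et al. (2009) obtain a logarithmic sufficient condition for a different latent model, mixtures of product distributions.

### 1.2. Our approach and contributions

First, we give explicit conditions under which the game determines the whole law of converting paths. No genericity is required, and no time-reversal ambiguity remains. As a consequence, LTA and uniform attribution are functions of the game that defines SV. Given the advertising policy, so is CASV.

Second, we determine when fewer actions suffice. With two actions per state, two states are generically enough. With one action, self-loops and the direction of time are lost, and everything else is generically recovered from five states onward. Both thresholds are exact.

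Third, we study the aggregated game, whose players are the channels and whose states are hidden. We locate its identifiability threshold up to an additive constant.

**Outline.** Section 2 presents the model. Sections 3, 4 and 5 contain the three results, and Section 6 concludes. Complete proofs appear in the appendices.

## 2. Model

### 2.1. Markovian model and its games

We follow Singal et al. (2019). A chain $\mathcal M$ has states $\mathbb S=\{1,\dots,m\}$ and actions $\mathbb A=\{1,\dots,n\}$, where action 1 is the no-ad action. A user starts at $s$ with probability $\lambda_s$. At $s$, the advertiser takes action $a$ with probability $\beta_s^a$. The user then moves to $t$ with probability $p_{st}^a$, converts with probability $p_{sc}^a$, and quits otherwise. All chains are absorbing: from every state, the user eventually converts or quits.

**Conversion law.** A *player* is a state-action pair. The *conversion law* assigns to each path $(s_1,a_1),\dots,(s_j,a_j)$ the probability that the user follows it and then converts.

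**Games.** For $X\subseteq\mathbb S\times\mathbb A$, the *state-specific game* is
$$v(X):=\Pr(\text{the user converts and every player on the path lies in }X).$$
The *aggregated game* is $\bar v(X):=v(\mathbb S\times X)$ for $X\subseteq\mathbb A$. By Möbius inversion, knowing a game is equivalent to knowing the probability of converting with each exact exposure set.

**Generating function.** Attach a variable $x_{sa}$ to each player, write $x_s=(x_{sa})_a$, and define
$$q_{st}(x_s):=\sum_a x_{sa}\beta_s^ap_{st}^a,\qquad c_s(x_s):=\sum_a x_{sa}\beta_s^ap_{sc}^a .$$
With $Q(x)=[q_{st}(x_s)]$ and $c(x)=[c_s(x_s)]$, put
$$F(x):=\sum_{j\ge0}\lambda^\top Q(x)^jc(x).$$
The coefficients of $F$ are the probabilities of converting with given exposure counts. The game gives only the Boolean values $v(X)=F(\mathbf 1_X)$.

For positive $\kappa_1,\dots,\kappa_m$, the *rescaling*
$$(\lambda_s,\ q_{st},\ c_s)\mapsto(\lambda_s\kappa_s,\ q_{st}\kappa_t/\kappa_s,\ c_s/\kappa_s)\tag{1}$$
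preserves the weight of every converting path. We therefore seek the conversion law rather than the individual parameters.

### 2.2. The identification problem

We say that $v$ *determines* the conversion law of $\mathcal M$ if every chain $\mathcal M'$ on $\mathbb S,\mathbb A$ with the same game has the same conversion law. The competitor may have any arrival probabilities, policy and transitions. Primes always refer to the competitor.

"Almost every chain" means that $\lambda$ and $\beta$ are fixed and the transition probabilities avoid a Lebesgue-null set. A tuple is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every tuple is generic.

## 3. Three actions reveal the journey

**Assumption 1 (Three converting actions).** *At each state $s$, at least three actions satisfy $\beta_s^ap_{sc}^a>0$.*

Call a transition $s\to t$, with $s\ne t$, *responsive* if the linear form $q_{st}$ is not a multiple of $c_s$. In words, the advertiser's choice changes the odds of moving to $t$ as opposed to converting.

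**Assumption 2 (Responsiveness).** *Every state is visited with positive probability. Whenever $t\neq s$ can be reached from $s$, it can be reached through responsive transitions.*

These assumptions allow cycles, self-loops, sparse funnels and a single entry state.

**Theorem 1 (The game determines the journey).** *Under Assumptions 1 and 2, $v$ determines the conversion law.*

*Proof sketch.* As a function of one state's variables, $F$ is a ratio of affine functions. Each pair of actions gives a linear equation, with positive coefficients, for two coefficients of the denominator. Three actions form an odd cycle, which makes the solution unique. Repeating this at every state recovers the counts. A third-order expansion of $F$ then recovers the two directions of travel between any two states, up to a swap. Responsiveness excludes the swap. See Appendix A. □

**Corollary 1.** *Under Assumptions 1 and 2, LTA, uniform attribution and every other rule that divides each conversion according to its path are determined by $v$. If $\beta$ is known and positive, then CASV, the incremental value heuristic and the conversion rate of every stationary policy are determined as well.*

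*Proof.* The first claim is immediate. A policy $\tilde\beta$ has conversion rate $F(x)$ at $x_{sa}=\tilde\beta_s^a/\beta_s^a$. Adding the counterfactual of $(s,a)$ to a coalition $X$ gives the value $F(\mathbf 1_X+(\beta_s^a/\beta_s^1)\mathbf 1_{\{(s,1)\}})$, and CASV is a fixed linear combination of these values and those of $v$. The incremental value of $(s,a)$ is $\partial_{sa}F(\mathbf 1)-(\beta_s^a/\beta_s^1)\partial_{s1}F(\mathbf 1)$. □

Neither assumption can simply be dropped.

**Example 1 (Same game, opposite CASV).** There is one state, and two actions are used with probability $1/2$ each. Action A converts with probability $1/3$ and otherwise causes a quit. Action B loops, converts and quits with probabilities $1/2$, $1/4$ and $1/4$. Each singleton has value $1/6$ and the pair has value $7/18$, so exchanging the actions preserves the game. If A is the no-ad action, the ad has CASV $7/36-1/6=1/36$. If B is the no-ad action, the ad has CASV $7/36-1/4=-1/18$.

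**Example 2 (Ineffective ads hide the direction of time).** Suppose the transitions do not depend on the action. Let $\mu_s>0$ be the expected number of visits to $s$, and let $V>0$ be the conversion rate. Define
$$\lambda_s'=\mu_sp_{sc}/V,\qquad p_{st}'=\mu_tp_{ts}/\mu_s,\qquad p_{sc}'=V\lambda_s/\mu_s .$$
Under the same policy, this chain gives every converting path the original probability of its reversal. The two games coincide, while first touch and last touch are exchanged.

## 4. Fewer actions

Suppose that $\beta$ uses exactly $k$ actions at each state. Unused players are null in $v$, so they lie on no converting path of a competitor, and we delete them.

The case $k=1$ is a deterministic policy, and players are then states. Define the *reduced law* by collapsing consecutive repetitions of a state. The game depends only on this law and is invariant under its reversal. Recovering the reduced law up to reversal is thus the most one can ask.

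**Theorem 2 (Exact thresholds).** *Suppose $\lambda_s>0$ for all $s$. For almost every chain, the following hold.*

1. *If $k\ge2$, then $v$ determines the conversion law if and only if $(k,m)\ne(2,1)$.*
2. *If $k=1$, then $v$ determines the reduced law up to reversal if and only if $m=1$ or $m\ge5$.*

*Proof sketch.* For $k=2$, a change of variables makes the problem linear. For $k=1$, we write $v(X)=\mathbf 1^\top B_X^{-1}\mathbf 1$, where the matrix $B$ encodes the reduced law and $B_X$ is a principal submatrix. On five states, the coalitions that do not contain a given pair determine all entries outside that pair up to finitely many choices. It follows that a competitor's entries on each pair depend only on our entries on the same pair, together with the singleton and pair values. A three-state identity then forces $B'=B$ or $B'=B^\top$. See Appendix B. □

**Remark 1.** For $k\le2$, the proof uses only coalitions of at most four players. The sum of the entries of an inverse matrix is called its *magnitude* (Leinster 2013). Part 2 thus says that a generic matrix of order at least five is determined, up to transposition, by the magnitudes of its principal submatrices.

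## 5. The aggregated game

State-specific exposure sets presuppose that someone has tracked the user's state. We now suppose that only the set of channels is recorded. The *channel law* is the conversion law with the states erased. It gives the probability of converting after each ordered sequence of actions. Let
$$\tau(m):=2\log_2m+\log_2\log_2m .$$

**Theorem 3 (Logarithmically many channels).** *Let $m\ge2$, let $\lambda$ be arbitrary, and let $\beta$ be positive. For almost every chain, the following hold.*

1. *If $n\ge\tau(m)+18$, every chain with at most $m$ states and the same aggregated game has the same channel law.*
2. *If $n\le\tau(m)$, there is a continuum of $m$-state chains with the same aggregated game and distinct channel laws.*

*Proof sketch.* Part 2 is a dimension count. For part 1, we first prove local identifiability at a special instance whose coalitions trace out a planar grid. Short additive relations among the channels reduce this task to a problem about polynomial matrices, which the Hilbert–Burch theorem solves. Two further channels force any competitor to arise from an affine symmetry of the conversion formula. We show that this symmetry is a change of hidden coordinates. See Appendix C. □

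**Remark 2.** In part 1, channel-level LTA and uniform attribution are determined by $\bar v$. If $\beta$ is known and does not depend on the state, the reweighting in Corollary 1 also recovers the aggregated CASV. Some bound on the competitor's size is necessary, since with enough states one can realize any exposure sets in any order.

## 6. Conclusions and further research

In the regimes identified here, the attribution game is a lossless encoding of converting journeys. SV is then insensitive to order and repetition because of how it processes the game, although the game contains both. Likewise, removing timestamps and duplicates need not conceal how a Markovian population moves through the funnel.

Our results concern exact coalition values, and we do not bound the effect of sampling noise or of departures from the Markov assumption. Theorem 3 also gives no efficient reconstruction procedure, and its constant 18 is not optimized. It would be interesting to know whether the aggregated game identifies the channel law as soon as it has more values than the model has effective parameters.

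## Appendix A: Proof of Theorem 1

Let $\mathcal M'$ have the same game as $\mathcal M$.

**Step 1: Recovering $F$.** Fix all variables other than $x_s$ in $[0,1]$. Decomposing a path at its visits to $s$ gives
$$F=\alpha+\frac{e\cdot x_s}{1-\rho\cdot x_s}.$$
Here $\alpha$ is the weight of converting paths that avoid $s$, and $\rho_a$ is the weight of first returns to $s$ that begin with action $a$. The number $e_a$ is the weight of first reaching $s$, times the weight of taking $a$ and converting without returning. Thus $e,\rho\ge0$, and absorption gives $\sum_a\rho_a<1$. By Assumption 1, either $e=0$ or $e$ has at least three positive entries. The function $F'$ has the same form.

Suppose $F=F'$ for all Boolean $x_s$. Then $\alpha=\alpha'$, and if $e=0$ then $e'=0$. Otherwise, consider the common values
$$w_a=\frac{e_a}{1-\rho_a},\qquad w_{ab}=\frac{e_a+e_b}{1-\rho_a-\rho_b}\quad(a\ne b).$$
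Both $\rho$ and $\rho'$ satisfy
$$(w_{ab}-w_a)\rho_a+(w_{ab}-w_b)\rho_b=w_{ab}-w_a-w_b .$$
The coefficient of $\rho_b$ is positive whenever $e_a>0$. On three actions with positive $e_a$, the entries of $\rho-\rho'$ therefore either all vanish or have pairwise opposite signs. The latter is impossible. Pairing one of these actions with each remaining action gives $\rho=\rho'$, and then $e=e'$.

In either case, equality extends from Boolean $x_s$ to $x_s\in[0,1]^n$. Treating the states one at a time gives $F=F'$ on the unit cube, and hence as power series.

**Step 2: Two consequences of responsiveness.** Let $y$ range over a neighborhood of zero in $\prod_s\ker c_s$. Set
$$G(y)=(I-Q(y))^{-1},\qquad \mu(y)^\top=\lambda^\top G(y),\qquad R_{st}=\sum_jq_{sj}(\xi_s)G_{jt}(y),$$
where $\xi_s\in\mathbb R^n$ is a further variable. On $\ker c_s$, the off-diagonal forms $q_{st}$ that remain nonzero are exactly the responsive ones. We claim:

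- (i) $\mu_t(y)\not\equiv0$, even if $y$ is supported on the states preceding $t$ on a shortest responsive path from the support of $\lambda$.
- (ii) If $s\ne t$ and $R_{st}$ vanishes for all $y$ and all $\xi_s\in\ker c_s$, then $R_{st}\equiv0$.

For (i), take the term that is linear in the variables of each preceding state. A shortest path cannot be traversed in another order, so this term is one product of nonzero linear forms. For (ii), suppose $t$ is reachable from $s$. The same argument, applied to a shortest responsive path from $s$ to $t$, contradicts the hypothesis. So $t$ is unreachable and $R_{st}\equiv0$.

**Step 3: Recovering the conversion forms.** We show that $c_t'$ is a positive multiple of $c_t$, by induction on the responsive distance of $t$ from the support of $\lambda$. Support $y$ as in (i), and leave $x_t$ free. By induction, conversion from the preceding states has weight zero in both chains. The terms linear in $x_t$ give
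$$\mu_t(y)c_t(x_t)=\mu_t'(y)c_t'(x_t).$$
The left side is nonzero and both forms have nonnegative coefficients, which proves the claim. After a rescaling (1) of $\mathcal M'$, we have $c'=c$.

**Step 4: Recovering the transitions.** Fix $s\ne t$. Starting from $y$, add $z_s\xi_s$ at state $s$ and $z_t\xi_t$ at state $t$, where $z_s,z_t$ are scalars. Abbreviate $c_s=c_s(\xi_s)$ and $c_t=c_t(\xi_t)$, and put
$$A=\mu_sR_{st}c_t,\qquad B=\mu_tR_{ts}c_s .$$
Since $c(y)=0$, the coefficients of $z_s$, $z_s^2$, $z_sz_t$ and $z_s^2z_t$ in $F$ are, respectively,
$$\mu_sc_s,\qquad \mu_sR_{ss}c_s,\qquad A+B,\qquad R_{ss}(A+B)+\mu_sR_{st}R_{ts}c_s .$$
We work in the integral domain of power series in $y,\xi$. By (i), the two chains share $\mu_s$, $\mu_t$, $R_{ss}$, $A+B$ and $R_{st}R_{ts}$, and hence also $AB$. (If $m=1$, only the first two coefficients are needed.) Thus $(A',B')$ equals $(A,B)$ or $(B,A)$.

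In the second case, $A=B'$ vanishes whenever $\xi_s\in\ker c_s$. By (i) and (ii), $A\equiv0$. Similarly $B\equiv0$. So $A'=A$ in both cases, and $R'_{st}=R_{st}$ for all $s,t$. Setting $y=0$ gives $\lambda'=\lambda$ and $Q'=Q$. The conversion laws agree. □

## Appendix B: Proof of Theorem 2

Here and in Appendix C we use two standard facts.

- (G1) At a generic point, the values of rational functions over $\mathbb Q$ have transcendence degree equal to the maximal rank of their Jacobian.
- (G2) If $U,V$ are subsets of an algebraically independent set over a field $\mathbb F$, an element algebraic over both $\mathbb F(U)$ and $\mathbb F(V)$ is algebraic over $\mathbb F(U\cap V)$.

We may assume that all transition probabilities of $\mathcal M$ are positive. Singleton values are then positive, so a competitor also has positive arrival and immediate conversion probabilities.

### B.1. At least two actions

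Theorem 1 covers $k\ge3$. If $(k,m)=(2,1)$, the conversion law has four free parameters and the game has three values. By the constant rank theorem, almost every law lies in a fiber of positive dimension.

Let $k=2$ and $m\ge2$. Use (1) to make all arrival weights equal to 1 in both chains. Fix distinct states $s,t$, with players $a,a'$ at $s$ and $b,b'$ at $t$. For a nonempty set $\alpha$ of players at $s$, let $c_\alpha$ and $q_\alpha$ be the weights of converting and of moving to $t$, after any number of self-loops, using only $\alpha$. Define $c_\gamma,q_\gamma$ likewise for a set $\gamma$ at $t$. Then $c_\alpha=v(\alpha)$, $c_\gamma=v(\gamma)$, and
$$v_{\alpha\gamma}:=v(\alpha\cup\gamma)=\frac{c_\alpha+q_\alpha c_\gamma+c_\gamma+q_\gamma c_\alpha}{1-q_\alpha q_\gamma}.$$
Since $v_{\alpha\gamma}-c_\alpha=(1+q_\alpha)(c_\gamma+q_\gamma c_\alpha)/(1-q_\alpha q_\gamma)$, and symmetrically for $\gamma$, we obtain
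$$\frac{v_{\alpha\gamma}-c_\alpha}{1+q_\alpha}+\frac{v_{\alpha\gamma}-c_\gamma}{1+q_\gamma}=v_{\alpha\gamma}.\tag{2}$$

For singletons $\alpha,\gamma$, these are four linear equations in the four unknowns $1/(1+q)$, with positive coefficients determined by $v$. The system is singular exactly when the $2\times2$ matrix $[(v_{\alpha\gamma}-c_\alpha)/(v_{\alpha\gamma}-c_\gamma)]$ is singular. At $q_a=q_{a'}=0$, the determinant of this matrix is
$$\Big(\frac1{c_a}-\frac1{c_{a'}}\Big)\frac{c_bq_{b'}-c_{b'}q_b}{(1+q_b)(1+q_{b'})}.$$
The determinant is therefore a nonzero rational function, and the system almost always has a unique solution. One more use of (2) determines $q_{\{a,a'\}}$.

Let $\rho_a,\rho_{a'}$ be the self-loop weights, and let $r_\alpha=(c_\alpha,q_\alpha)$. Then
$$r_{\{a,a'\}}=\frac{1-\rho_a}{1-\rho_a-\rho_{a'}}\,r_a+\frac{1-\rho_{a'}}{1-\rho_a-\rho_{a'}}\,r_{a'}.$$
The vectors $r_a,r_{a'}$ are almost always independent, so both coefficients are determined. Their sum minus one is $1/(1-\rho_a-\rho_{a'})$. This determines the self-loop weights and then the one-step weights $(1-\rho_a)r_a$ and $(1-\rho_{a'})r_{a'}$. Varying $s,t$ proves part 1.

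### B.2. One action

Define
$$B=\operatorname{diag}(c)^{-1}(I-Q)\operatorname{diag}(\lambda)^{-1},$$
with $Q,c$ evaluated at $x=\mathbf 1$. Then $v(X)=\mathbf 1^\top B_X^{-1}\mathbf 1$. The reduced path $s_1,\dots,s_j$ has probability
$$\prod_{i<j}(-b_{s_is_{i+1}})\Big/\prod_{i\le j}b_{s_is_i}.\tag{3}$$
Hence $B$ and the reduced law determine each other, and transposition corresponds to reversal. The matrix $B$ ranges over a set with nonempty interior and is almost always a generic interior point.

The case $m=1$ is immediate. For $2\le m\le4$, we have $m^2>2^m-1$, so almost every $B$ lies in a fiber of positive dimension. For $m\ge5$, we begin with a rank computation.

**Lemma 1.** *For a generic $5\times5$ matrix $B$, the 23 values $v(X)$ with $X\ne\emptyset$ and $X\not\supseteq\{4,5\}$ are algebraically independent.*

*Proof.* For $i\ne j$, write $-b_{ij}=\varepsilon(S_{ij}+K_{ij})$, with $S$ symmetric and $K$ skew-symmetric. By (3), the Möbius transform of $v$ at $X$ is
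$$\varepsilon^{|X|-1}H(X)\prod_{i\in X}b_{ii}^{-1}+O(\varepsilon^{|X|}),$$
where $H(X)$ sums the $(S+K)$-weights of the directed Hamiltonian paths on $X$. It suffices to show that the leading coefficients have a nonsingular Jacobian somewhere. Singletons give the diagonal, and $H(\{i,j\})=2S_{ij}$. By block triangularity, it remains to differentiate seven triples and two quadruples with respect to the nine entries of $K$ other than $K_{45}$.

Up to terms free of $K$, a triple has
$$H(\{i,j,l\})/2=T_{ijl}:=K_{ij}K_{jl}+K_{jl}K_{li}+K_{li}K_{ij}.$$
Put $(\theta_1,\theta_2,\theta_3)=(K_{12},K_{23},K_{31})$. For $j\in\{4,5\}$, put $u_i=K_{ij}$. Then
$$T_{12j}=\theta_1(u_2-u_1)-u_1u_2,\quad T_{23j}=\theta_2(u_3-u_2)-u_2u_3,\quad T_{31j}=\theta_3(u_1-u_3)-u_3u_1 .$$
Choose $S_{12}=1$ and set the other pairs of $S$ to zero. The six undirected Hamiltonian paths containing the edge $12$ give
$$\begin{aligned}H(\{1,2,3,j\})/2&=u_3(\theta_2-\theta_3-u_1-u_2)+\theta_3u_2-\theta_2u_1\\&=T_{23j}+T_{31j}+(\theta_2+\theta_3)(u_2-u_1).\end{aligned}$$

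Consider a kernel vector of the Jacobian at $\theta=(0,1,0)$. The triple $123$ gives $d\theta_1+d\theta_3=0$. For $j=4$, take $u=(1,1,0)$. Its four equations are
$$du_1+du_2=0,\quad d\theta_2+du_2=0,\quad du_3=d\theta_3,\quad du_1=du_2 .$$
They force $d\theta_2=0$. For $j=5$, take $u=(1,0,-1)$. Its equations are
$$d\theta_1+du_2=0,\quad du_3=d\theta_2,\quad 2d\theta_3+du_1=du_3,\quad du_2-du_1=d\theta_2+d\theta_3 .$$
They now force $d\theta_1=d\theta_3$. Hence $d\theta=0$, and both vectors $du$ vanish. The lemma follows from (G1). □

Let $B$ be generic and let $B'$ have the same game. In Steps 1–3 we restrict to any five states.

**Step 1: Separating the pairs.** Put $g_i=1/v(\{i\})$, $g_{ij}=1/v(\{i,j\})$ and $y_{ij}=b_{ij}-g_{ij}$. With $J$ the all-ones matrix,
$$\det(B_X-tJ)=(1-tv(X))\det B_X.\tag{4}$$
Consequently $b_{ii}=b_{ii}'=g_i$ and
$$y_{ij}y_{ji}=y_{ij}'y_{ji}'=(g_i-g_{ij})(g_j-g_{ij}).\tag{5}$$
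The fifteen $g$'s and the ten $y_{ij}$ with $i<j$ generate $\mathbb Q(B)$, so they are algebraically independent. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the $g$'s.

Omit one pair. The 23 values in Lemma 1 are rational in the remaining 23 entries of $B$, and also in those of $B'$. Both sets of entries are therefore algebraic over these values. Thus the nine remaining $y'_{ij}$ and the nine remaining $y_{ij}$ generate the same algebraically closed field over $\mathbb F$. Varying the omitted pair and using (G2), we find that each $y_{ij}'$ is algebraic over $\mathbb F(y_{ij})$ and transcendental over $\mathbb F$.

**Step 2: A three-state identity.** Restrict $B,B'$ to three states, labeled $1,2,3$. Define
$$U(B)=(g_1-g_{12})(b_{23}-g_{12})-y_{21}(b_{13}-g_{12}).$$
The upper-left $2\times2$ block of $B-g_{12}J$ is singular, so Sylvester's identity gives
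$$(g_1-g_{12})\det(B-g_{12}J)=-U(B)U(B^\top).$$
By (4),
$$U(B)U(B^\top)\det B'=U(B')U(B'^\top)\det B.\tag{6}$$
The pairs $(y_{21},y_{21}')$, $(y_{13},y_{13}')$ and $(y_{23},y_{23}')$ are generic points of three irreducible curves over $\mathbb F$. The product of these curves is irreducible of dimension three, and our point has transcendence degree three. Hence (6), with the opposite entries given by (5), holds on the product wherever it is defined.

Keep the last two pairs. Replace the first by another generic point $(\hat y_{21},\hat y_{21}')$ of its curve, with
$$\hat y_{21}=(g_1-g_{12})\frac{b_{23}-g_{12}}{b_{13}-g_{12}}.$$
Call the resulting matrices $\hat B,\hat B'$. Then $U(\hat B)=0$.

We check that $\det\hat B\neq0$. With $\kappa=\hat y_{21}/(g_1-g_{12})\ne1$, row 2 minus $\kappa$ times row 1 equals $(1-\kappa)g_{12}\mathbf 1^\top$. It is thus enough to consider the determinant with row 2 replaced by $\mathbf 1^\top$. View it as a function of $y_{23}$. Only the entry $b_{32}$ has a pole at $y_{23}=0$, and its cofactor is $\pm(b_{11}-b_{13})\ne0$. So the determinant is nonzero.

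Equation (6) now gives $U(\hat B')=0$ or $U(\hat B'^\top)=0$. Write $z_{ij}=y_{ij}'$ in the first case and $z_{ij}=y_{ji}'$ in the second.

**Step 3: Solving the identity.** Let $e_i=g_{i3}-g_{12}\ne0$ for $i=1,2$. Taking logarithmic differentials over $\mathbb F$ gives
$$\begin{aligned}d\log\hat y_{21}+d\log(y_{13}+e_1)-d\log(y_{23}+e_2)&=0,\\ d\log\hat z_{21}+d\log(z_{13}+e_1)-d\log(z_{23}+e_2)&=0.\end{aligned}$$
The differentials in the first line are pairwise independent. Each differential in the second line is a nonzero multiple of the one above it. The three multipliers must therefore equal a common value $\rho$. It is algebraic over both $\mathbb F(y_{13})$ and $\mathbb F(y_{23})$, so $\rho\in\mathbb F^*$.

The relation $d\log\hat z_{21}=\rho\,d\log\hat y_{21}$ holds in the function field of the first curve, so it also holds without hats. The labeling was arbitrary. By (5), $d\log y_{ij}'$ is therefore an $\mathbb F^*$-multiple of $d\log y_{ij}$ for every pair.

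For $(y,z,e)=(y_{i3},z_{i3},e_i)$, we thus have, for some $\sigma\in\mathbb F^*$,
$$\frac{dz}{z}=\sigma\frac{dy}{y},\qquad \frac{dz}{z+e}=\rho\frac{dy}{y+e}.$$
Dividing gives $1+e/z=(\sigma/\rho)(1+e/y)$. Differentiating this and using the first equation gives $z=\rho y$. Substituting back gives $\sigma=\rho=1$, so $z=y$.

**Step 4: Consistency.** We have shown that two pairs sharing a state are either both unchanged in $B'$ or both transposed. This holds for every $m\ge5$, because any three states lie in a set of five. No pair is both unchanged and transposed, since $b_{ij}\ne b_{ji}$. Any two pairs are linked through overlapping pairs, so $B'=B$ or $B'=B^\top$. □

## Appendix C: Proof of Theorem 3

Let $Q_a=[\beta_s^ap_{st}^a]$ and $c_a=[\beta_s^ap_{sc}^a]$. The channel law assigns to $a_1,\dots,a_j$ the probability $\lambda^\top Q_{a_1}\cdots Q_{a_{j-1}}c_{a_j}$. An invertible change of hidden coordinates preserves this law and $\bar v$. We may thus take $\lambda=e_1$, with the entries of all $Q_a,c_a$ generic. The remaining coordinate changes are
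$$(Q_a,c_a)\mapsto(T^{-1}Q_aT,\ T^{-1}c_a),\qquad e_1^\top T=e_1^\top.\tag{7}$$
They form a group of dimension $m(m-1)$. Put $d_n=nm(m+1)-m(m-1)$.

Define the $m\times(m+1)$ matrices
$$M_0=[I\mid0],\qquad Z_a=-[Q_a\mid c_a],\qquad M_X=M_0+\sum_{a\in X}Z_a .$$
For a matrix $M$ of this shape, let $\Delta(M)$ be its vector of signed maximal minors, so that $M\Delta=0$. With $\varphi=\Delta_1/\Delta_{m+1}$, Cramer's rule gives $\bar v(X)=\varphi(M_X)$.

Let $M^\circ$ consist of columns $2,\dots,m$ of $M$. Let $u(M)$ be the vector of signed maximal minors of $M^\circ$, so that $u^\top M^\circ=0$. Differentiating the linear system gives
$$d\varphi(M)[\delta]=\pm\,u^\top\delta\,\Delta/\Delta_{m+1}^2.\tag{8}$$
Over $\mathbb C$, the sets
$$\mathcal R=\{\operatorname{rank}M<m\},\qquad \mathcal R^\circ=\{\operatorname{rank}M^\circ<m-1\}$$
are distinct irreducible cones of codimension two. Neither contains $M_0$.

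### C.1. Local identifiability

We use the following form of the Hilbert–Burch theorem (Eisenbud 1995, Theorems 18.18 and 20.15). Suppose the maximal minors of a $j\times(j+1)$ matrix of linear forms generate an ideal of codimension two. Then the rows generate all polynomial relations among the signed minors, and the ideal has no embedded primes.

**Lemma 2.** *Let $W_1,W_2$ be generic, and evaluate $u,\Delta$ at $M=x_0M_0+x_1W_1+x_2W_2$.*

1. *The only constant matrix $\delta$ with $u^\top\delta\Delta\equiv0$ is zero.*
2. *The pairs of constant matrices with $u^\top(x_1\delta_1+x_2\delta_2)\Delta\equiv0$ form a space of dimension at most $m(m-1)$.*

*Proof.* A generic projective plane through $M_0$ meets each of $\mathcal R$ and $\mathcal R^\circ$ in finitely many points. It misses their intersection, which has codimension at least three. So Hilbert–Burch applies to $M$ and to $(M^\circ)^\top$.

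Suppose $u^\top\delta\Delta=0$, where the entries of $\delta$ are forms of degree $e\in\{0,1\}$. Then $u^\top\delta=\eta^\top M$ for a vector $\eta$ of forms of degree $m-2+e$. Let $\mathcal J$ be the ideal generated by the entries of $u$. Multiplying by adjugates shows that $\Delta_j\eta\equiv0\pmod{\mathcal J}$ for every $j$. No associated prime of $\mathcal J$ contains all the $\Delta_j$, so $\eta\equiv0\pmod{\mathcal J}$.

Write $\eta^\top=u^\top A$. Then $u^\top(\delta-AM)=0$, and Hilbert–Burch gives
$$\delta=AM+M^\circ C,$$
where $A,C$ have entries of degree $e-1$. For $e=0$, both vanish. For $\delta=x_1\delta_1+x_2\delta_2$, the coefficient of $x_0$ gives $[A\mid0]+M_0^\circ C=0$. Thus $C$ determines $A$, and the last column of the $(m-1)\times(m+1)$ matrix $C$ is zero. This leaves $m(m-1)$ parameters. □

Set $\ell=\lceil\log_2m\rceil+4$, $r=\lceil\log_2\ell\rceil+1$ and $n_0=2\ell+r+1$. Since $\ell\le\log_2m+5\le6\log_2m$, we have $n_0+2\le\tau(m)+18$.

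**Lemma 3.** *Let $Y$ be a set of at least $n_0$ actions. At a generic point, the Jacobian of $(\bar v(X))_{X\subseteq Y}$ has rank at least $d_{|Y|}$. For distinct $a,b\notin Y$, the differentials $d\varphi(M_{X\cup\{a,b\}})$, $X\subseteq Y$, span the dual of the matrix space.*

*Proof.* It suffices to exhibit one point with these properties.

Let $w_1=1$, and let each later $w_j$ be the sum of the preceding $\min(r,j-1)$ terms. Then $w_\ell$ counts the compositions of $\ell-1$ with parts at most $r$. Among all $2^{\ell-2}$ compositions, at most a fraction $\ell2^{-r}\le1/2$ has a larger part. Hence $w_\ell\ge2^{\ell-3}\ge2m$. Each term after the first is at most the sum of its predecessors, so the subset sums of $w_1,\dots,w_\ell$ include $0,1,\dots,2m$.

Assign matrices $Z$ as follows:

- one group of $\ell$ actions receives $w_1W_1,\dots,w_\ell W_1$;
- a second group receives $w_1W_2,\dots,w_\ell W_2$;
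- $r+1$ spare actions receive $N2^i(W_1+W_2)$, $0\le i\le r$, for an integer $N>\sum_jw_j$;
- all other actions receive zero.

Each coalition now corresponds to an integer point $(x_1,x_2)$, with $x_0=1$. For generic $W_1,W_2$, the denominators at these points are nonzero.

Let $(\delta_a)_{a\in Y}$ lie in the kernel of the Jacobian. Write $\delta_{i,j}$ for its entry at action $j$ of group $i$. Fix $j\ge2$. In group 1, action $j$ and its block of $\min(r,j-1)$ predecessors have the same total matrix. Exchange them inside a coalition whose other members avoid these at most $r+1$ actions. By (8), the polynomial
$$u^\top\Big(\delta_{1,j}-\sum_{i=\max(1,j-r)}^{j-1}\delta_{1,i}\Big)\Delta$$
vanishes at the corresponding point. Its degree is at most $2m-1$.

Removing those actions divides the number of distinct subset sums in group 1 by at most $2^{r+1}$. The spare actions multiply it by $2^{r+1}$. We therefore obtain at least $2m$ distinct first coordinates. Above each of them, group 2 supplies at least $2m$ points. The polynomial vanishes on $2m$ lines, so it is zero. Part 1 of Lemma 2 and induction give $\delta_{1,j}=w_j\delta_{1,1}$. Symmetrically, $\delta_{2,j}=w_j\delta_{2,1}$.

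It follows that $u^\top(x_1\delta_{1,1}+x_2\delta_{2,1})\Delta$, which has degree at most $2m$, vanishes on $\{0,\dots,2m\}^2$. By part 2 of Lemma 2, the pair $(\delta_{1,1},\delta_{2,1})$ lies in a space of dimension at most $m(m-1)$. If this pair is zero, then for each remaining action $a$ the polynomial $u^\top\delta_a\Delta$ vanishes on a translate of the grid, so $\delta_a=0$. This proves the rank bound.

Finally, the actions outside $Y$ have $Z=0$. A matrix $\delta$ annihilated by all the stated differentials makes $u^\top\delta\Delta$ vanish on the grid, so $\delta=0$. □

### C.2. Affine symmetries

**Lemma 4.** *Suppose $L$ is an invertible linear map on complex $m\times(m+1)$ matrices, and $\varphi(LM+E)\equiv\varphi(M)$. Then $E=0$. If also $LM_0=M_0$, then $LM=T^{-1}M\operatorname{diag}(T,1)$ for some $T$ with $e_1^\top T=e_1^\top$.*

*Proof.* The polynomials $\Delta_1,\Delta_{m+1}$ are coprime, so the affine map multiplies both by a nonzero constant. It preserves their common zero set, which is $\mathcal R\cup\mathcal R^\circ$. Indeed, if both vanish and $M^\circ$ has full rank, the first and last columns lie in its column span.

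The component $\mathcal R^\circ$ is invariant under some nonzero translations, while $\mathcal R$ is invariant under none. So $\mathcal R$ is preserved. For $1\le j<m$, the singular locus of $\{\operatorname{rank}\le j\}$ is $\{\operatorname{rank}\le j-1\}$. Hence all ranks are preserved, and $E=0$.

A linear map that preserves rank one on nonsquare complex matrices has the form $M\mapsto AMC$, with $A,C$ invertible (Marcus and Moyls 1959). This map sends a kernel vector $h$ to $C^{-1}h$, and it must preserve $h_1/h_{m+1}$. After moving a scalar from $C$ to $A$, the first and last rows of $C$ are therefore $e_1^\top$ and $e_{m+1}^\top$. If $AM_0C=M_0$, the first $m$ rows of $C$ are $[A^{-1}\mid0]$. Take $T=A^{-1}$. □

### C.3. Completing the proof

Steps 1–3 prove part 1, and Step 4 proves part 2.

**Step 1: Normalizing the competitor.** By Lemma 3 and (G1), the values of $\bar v$ have transcendence degree at least $d_n$. As in the standard reduction of a weighted automaton, restrict the competitor to the span of the row vectors $\lambda'^\top Q_{a_1}'\cdots Q_{a_j}'$. This preserves its game and channel law. Let $m'\le m$ be the dimension of the span.

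Choose a basis that starts with $\lambda'^\top$, each later vector being an earlier one times some $Q_a'$. In this basis, $\lambda'=e_1$, and $m'-1$ rows among the $Q_a'$ are unit vectors. The game is rational in the other $nm'(m'+1)-m'(m'-1)$ entries. This count is strictly increasing in $m'$. Hence $m'=m$, and these $d_n$ entries are algebraically independent.

Apply (7) with a matrix $T$ whose free entries are algebraically independent over those $d_n$ numbers. The products that defined our basis now give the rows of $T$. So $T$ and the earlier entries can be recovered rationally from the new entries, and the new tuple $Z'$ is generic.

We can consequently express each chain in its own basis $e_1^\top Q_1^j$, $0\le j<m$. The first $m-1$ rows of $Q_1$ and of $Q_1'$ become $e_2^\top,\dots,e_m^\top$. Call the other entries *free*. A set $Y\ni1$ of at least $n_0$ actions has $d_{|Y|}$ free entries in each chain. By Lemma 3, both collections are algebraically independent and are algebraic over the values $\bar v(X)$, $X\subseteq Y$. They therefore generate the same algebraically closed field.

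**Step 2: Two further actions force linearity.** Choose distinct $a,b\ne1$, and put $Y=\mathbb A\setminus\{a,b\}$. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by $(Z_j)_{j\in Y}$. Apply Step 1 to $Y$, $Y\cup\{a\}$ and $Y\cup\{b\}$. It shows that $Z_j'$ has entries in $\mathbb F$ for $j\in Y$, that $Z_a'$ is algebraic over $\mathbb F(Z_a)$, and that $Z_b'$ is algebraic over $\mathbb F(Z_b)$.

Write $Z_a'=\Phi_a(Z_a)$ and $Z_b'=\Phi_b(Z_b)$, using holomorphic branches of these algebraic functions. The entries of $Z_a,Z_b$ are algebraically independent over $\mathbb F$. Hence the equations $\varphi(M_X)=\varphi(M_X')$ persist when $Z_a,Z_b$ vary nearby.

For $X\supseteq\{a,b\}$, differentiating in $Z_a$ and in $Z_b$ gives
$$d\varphi(M_X)=d\varphi(M_X')\circ D\Phi_a(Z_a)=d\varphi(M_X')\circ D\Phi_b(Z_b).$$
The left sides span the dual space by Lemma 3. So $D\Phi_a$ is invertible, the $d\varphi(M_X')$ also span, and $D\Phi_a(Z_a)=D\Phi_b(Z_b)$. These two derivatives depend on separate variables, so both equal a constant invertible map $L$.

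**Step 3: Identifying the map.** Let $X$ contain $a$ or $b$. Varying that action gives $\varphi(M)=\varphi(LM+E_X)$ on an open set, and hence identically, where $E_X=M_X'-LM_X$. Lemma 4 yields $M_X'=LM_X$.

Subtracting these identities for coalitions that differ in one action gives $Z_j'=LZ_j$ for every $j$. It follows that $LM_0=M_0$. By Lemma 4, the chains differ by (7), so their channel laws agree.

**Step 4: The lower bound.** In the basis $e_1^\top Q_1^j$, finitely many probabilities of the channel law rationally determine all $d_n$ free entries. Indeed, the matrix $\mathcal H=[e_1^\top Q_1^{i+j}c_1]_{0\le i,j<m}$ is generically invertible, and
$$Q_a=[e_1^\top Q_1^iQ_aQ_1^jc_1]_{i,j}\,\mathcal H^{-1},\qquad c_a=[e_1^\top Q_1^ic_a]_i .$$
These probabilities therefore have Jacobian rank at least $d_n=(n-1)m^2+(n+1)m$ at a generic chain.

The game has rank at most $2^n-1$. We check that this is less than $d_n$ when $n\le\tau(m)$. The case $n=1$ is clear. If $2\le n<\log_2m+1$, then $2^n<2m\le m^2$. Otherwise, $2^n\le m^2\log_2m\le(n-1)m^2$.

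By the constant rank theorem, the fiber of the game through a generic chain is locally a manifold on which the channel law is nonconstant. In the original coordinates, almost every chain is an interior point of the set of valid transition probabilities. Nearby points of the fiber are thus valid chains, and they realize a continuum of channel laws. □
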